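# Plug-in estimation of stationary densities of moving average processes with singular innovations, for almost all coefficients

Claude

*Autonomous unpublished manuscript*

The stationary law of an invertible MA($q$) process may have a density even if the innovations have none. We construct a plug-in estimator for this density when the innovation law and the coefficients are unknown, the latter ranging over a given compact set. Suppose the innovations have moments of all orders, and either correlation dimension larger than $1/q$ or a bounded density, which need not be smooth. Then the estimator is $n^{1/2}$-consistent in $L_2$ for Lebesgue almost all coefficients. If such innovations are singular, it is also asymptotically Gaussian, and as efficient as if the coefficients were known. The threshold $1/q$ is sharp for singular Ahlfors regular laws, and "almost all" cannot be replaced by "all". For classes of bounded innovations with dimension $\alpha$ between $1/(q+1)$ and $1/q$, the same estimator attains the minimax rate $n^{-(q+1-1/\alpha)/2}$, with error probabilities averaged over the coefficients.

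*AMS subject classifications.* 62G07, 62G20, 62M10, 28A80.

*Key words and phrases.* Plug-in estimator, correlation dimension, projection theorem, empirical characteristic function, functional central limit theorem, efficient estimator.

## 1. Introduction

A convolution density can often be estimated at the rate $n^{-1/2}$ if its factors can be sampled. This goes back to Frees (1994). Functional limit theorems for independent observations are in Giné and Mason (2007) and Nickl (2009). Examples in Schick and Wefelmeyer (2009) show that the rate can be lost if the factors are not square-integrable.

The stationary law of a moving average process
$$X_t=\varepsilon_t+\vartheta_1\varepsilon_{t-1}+\dots+\vartheta_q\varepsilon_{t-q}$$
with i.i.d. innovations is a convolution, and residuals can take the place of samples from its factors. Saavedra and Cao (1999) and Schick and Wefelmeyer (2004a) use this for $q=1$. Our starting point is Schick and Wefelmeyer (2004b). For general $q$ and an absolutely continuous innovation density, they prove functional convergence and efficiency of a plug-in estimator of the stationary density $g$. Schick and Wefelmeyer (2007, 2008) treat linear processes of infinite order, in the second paper under conditions of bounded variation type. For nonlinear models see Truquet (2016). All these time series results require an innovation density with some regularity.

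Here we ask whether the innovations need a density at all. Write $F$ for their law. The stationary law is the image of $F^{\otimes(q+1)}$ under the inner product with $(1,\vartheta_1,\dots,\vartheta_q)$, so the unknown parameter is a direction of projection. Suppose that
$$P(|\varepsilon_1-\varepsilon_2|\le u)\le Lu^\alpha,\qquad u>0. \tag{1.1}$$
The supremum of the $\alpha$ for which this holds with some $L$ is the (lower) *correlation dimension* $\dim F$. By the projection theorem of Marstrand (1954), in the Fourier form that originates with Kaufman (1968), $g$ exists and is in $L_2$ for almost all $\vartheta$ if $\dim F>1/(q+1)$. We are not aware of earlier work on estimating $g$ in this setting.

We show that there is a second, statistical threshold at $1/q$. It is easiest to describe for *$\alpha$-regular* laws with $0<\alpha<1$. These are the compactly supported laws for which $u^{-\alpha}F([x-u,x+u])$ is bounded away from zero and infinity for $x$ in the support and $0<u\le1$. For such a law and almost all $\vartheta$ in the parameter set specified below, there are three cases.

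- If $\alpha\le 1/(q+1)$, there is no stationary density. This is classical geometry.
- If $1/(q+1)<\alpha\le1/q$, then $g\in L_2$, but no estimator is locally uniformly $n^{1/2}$-consistent in $L_2$, even if $\vartheta$ is known.
- If $\alpha>1/q$, our estimator is $n^{1/2}$-consistent, asymptotically Gaussian and efficient in $L_2$. Nothing is lost by not knowing $\vartheta$.

For example, middle-thirds Cantor innovations fall under the last case as soon as $q\ge2$. The positive result needs no regularity, only $\dim F>1/q$ and moments of all orders. Under the same moment condition, we also obtain $n^{1/2}$-consistency for almost all $\vartheta$ when $F$ has an arbitrary bounded density. This holds in $L_2$ for $q\ge1$ and in the sup-norm for $q\ge2$. The earlier theorems for smooth densities need fewer moments and have no exceptional set, so they are not special cases of ours. For singular innovations an exceptional set is unavoidable; see Remark 3.

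The main difficulty is that $\vartheta$ is unknown. Heuristically, the characteristic function of $F$ stands out from the sampling noise up to frequency $n^{1/\alpha}$, whereas residuals with errors of size $n^{-1/2}$ are blurred beyond frequency $n^{1/2}$. Also, $g$ cannot in general be expanded in $\vartheta$, since it may fail to exist on a dense set of parameters. We therefore choose the coefficients that make the residual distribution sharpest. A frequency band that matters for $g$ then determines $\vartheta$ to the accuracy that this band requires.

The principle of sharpening the residuals is that of minimum entropy deconvolution; see Donoho (1981). For discrete innovations, very fast estimators of the filter are known; see Gassiat and Gautherat (1999). Velasco (2022) uses residual characteristic functions in a different criterion. Our cut-off is a block thresholding rule in the tradition of Efromovich (1985).

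We now define the estimator. Let $\vartheta$ belong to a known compact set $\Theta\subset\mathbb R^q$ of positive Lebesgue measure. We assume that every $\tau\in\Theta$ has non-zero coordinates and that $a_\tau(z)=1+\tau_1z+\dots+\tau_qz^q$ has no zeros with $|z|\le1$. Countably many such sets cover almost all of the invertibility region. Put $\tau_0=\vartheta_0=\hat\vartheta_0=1$ and $1/a_\tau(z)=\sum_l\omega_l(\tau)z^l$. We observe $X_{-r+1},\dots,X_n$, with $r=\lceil(\log n)^2\rceil$, and set
$$\hat\varepsilon_j(\tau)=\sum_{l=0}^{j+r-1}\omega_l(\tau)X_{j-l},\qquad \hat\varphi_\tau(t)=\frac1n\sum_{j=1}^ne^{it\hat\varepsilon_j(\tau)}.$$
Let $B_0=[0,1]$ and $B_k=(2^{k-1},2^k]$ for $k\ge1$. Write $\langle\cdot,\cdot\rangle_{(k)}$ and $\|\cdot\|_{(k)}$ for the inner product and norm of $L_2$ with respect to the uniform distribution on $B_k$. Put
$$\hat d_k(\tau)=\|\hat\varphi_\tau\|_{(k)}^2,\qquad K=\lceil(q+1)\log_2n\rceil,\qquad k_n=\lfloor\tfrac14\log_2n\rfloor .$$
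We estimate $\vartheta$ by a measurable maximizer
$$\hat\vartheta\in\mathop{\rm argmax}_{\tau\in\Theta}\sum_{k=0}^K(k+1)\hat d_k(\tau). \tag{1.2}$$
Let $\hat k$ be the largest $k$ with $k_n<k\le K$ and $\hat d_k(\hat\vartheta)\ge3/n$, and let $\hat k=k_n$ if there is none. We estimate $g$ by
$$\hat g(x)=\frac1{2\pi}\int e^{-itx}\hat\gamma(t)\,dt,\qquad \hat\gamma(t)=\mathbf 1[|t|\le2^{\hat k}]\prod_{\nu=0}^q\hat\varphi_{\hat\vartheta}(\hat\vartheta_\nu t). \tag{1.3}$$
This is a sinc kernel estimator based on the $n^{q+1}$ sums $\sum_\nu\hat\vartheta_\nu\hat\varepsilon_{j_\nu}(\hat\vartheta)$. It uses no information about $F$.

Section 2 studies $\hat\vartheta$. Section 3 contains the functional limit theorem for $\hat g$. Section 4 gives the minimax rate below the threshold. Section 5 treats efficiency and the sharpness of the threshold.

## 2. Estimation of the coefficients

Let $F$ have moments of all orders and characteristic function $\varphi$. Set
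$$d_k=\|\varphi\|_{(k)}^2,\qquad e_k=\|\varphi\|_{(k)}^2+\|\varphi'\|_{(k)}^2+\|\varphi''\|_{(k)}^2 .$$

**LEMMA 1.** *If (1.1) holds, then $d_k=O(2^{-\alpha k})$, and $e_k=O(2^{-\beta k})$ for every $\beta<\alpha$. If in addition $F$ has bounded support, then $e_k\le C2^{-\alpha k}$, with $C$ depending only on $\alpha$, $L$ and a bound for the support. If $F$ has a density $f$ with $\int(1+x^2)^2f^2(x)\,dx<\infty$, then $\sum_k2^ke_k<\infty$.*

PROOF. For $l=0,1,2$ and $T>0$,
$$\frac1{(2\pi)^{1/2}T}\int|\varphi^{(l)}(t)|^2e^{-t^2/(2T^2)}dt=E\big[\varepsilon_1^l\varepsilon_2^l\,e^{-T^2(\varepsilon_1-\varepsilon_2)^2/2}\big]. \tag{2.1}$$
For $l=0$ the right-hand side equals $\int_0^\infty P(|\varepsilon_1-\varepsilon_2|\le u/T)ue^{-u^2/2}du=O(T^{-\alpha})$. For $l=1,2$ use Hölder's inequality or the bound for the support. Now take $T=2^k$. The last assertion follows from Plancherel's theorem. □

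In the rest of this section we assume the following.

**(F)** *$F$ has moments of all orders, and $d_k\le L_02^{-\kappa k}$ for all $k$, for some $L_0$ and some $\kappa\in(0,1]$.*

Positive constants $c$ and $C$ may depend on $q,\Theta,\kappa,L_0$, on upper bounds for the moments of $F$, and on the order of a moment being estimated. They do not depend on $n,k,t,\vartheta$, or on $F$ in any other way.

Write $[\xi]_m=(E|\xi|^m)^{1/m}$ and $\mathcal A_j=\sigma(\varepsilon_l:l\le j)$. We use two standard inequalities. For martingale differences $\xi_1,\dots,\xi_n$ and $m\ge2$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives
$$\Big[\sum_j\xi_j\Big]_m\le C\Big[\Big(\sum_jE(|\xi_j|^2\mid\mathcal A_{j-1})\Big)^{1/2}\Big]_m+C\Big(\sum_j[\xi_j]_m^m\Big)^{1/m}\le Cn^{1/2}\max_j[\xi_j]_m. \tag{2.2}$$
For a continuously differentiable random function $Z$ on a ball $U\subset\mathbb R^q$ of radius $b$, and for $m>q$, Sobolev's inequality and Fubini's theorem give
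$$\big[\sup_U|Z|\big]_m\le C\sup_{\tau\in U}\big([Z(\tau)]_m+b[\nabla Z(\tau)]_m\big). \tag{2.3}$$

Choose $\delta\in(0,1)$ so that the closed $2\delta$-neighborhood $\Theta_2$ of $\Theta$ still has the properties required of $\Theta$. Let $\Theta_1$ be the closed $\delta$-neighborhood. Choose $A\ge1$ with $1/A\le|\tau_\nu|\le A$ on $\Theta_2$. The untruncated residual $\sum_{l\ge0}\omega_l(\tau)X_{j-l}$ equals $\varepsilon_j+\eta_j(\tau)$, where
$$\eta_j(\tau)=\sum_{l\ge1}b_l(\tau)\varepsilon_{j-l},\qquad \sum_{l\ge1}b_l(\tau)z^l=\frac{a_\vartheta(z)-a_\tau(z)}{a_\tau(z)} .$$
Note that $\eta_j(\tau)$ is $\mathcal A_{j-1}$-measurable. By Cauchy's estimates there is a $\rho<1$ such that $\omega_l$, $b_l$ and their derivatives up to order two are bounded by $C\rho^l$ on $\Theta_2$, and $|b_l(\tau)|\le C\rho^l|\tau-\vartheta|$. With $W_j=1+\sum_{l\ge1}\rho^l|\varepsilon_{j-l}|$ we therefore have
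$$|\eta_j(\tau)|\le C|\tau-\vartheta|W_j,\qquad |\nabla\eta_j(\tau)|+|\nabla^2\eta_j(\tau)|\le CW_j. \tag{2.4}$$

Let $\varphi_\tau$ be the empirical characteristic function of the untruncated residuals. Then
$$\sup_{\tau\in\Theta}|\hat\varphi_\tau(t)-\varphi_\tau(t)|\le|t|\Delta_n,\qquad [\Delta_n]_m\le C\rho^r, \tag{2.5}$$
where $\Delta_n=Cn^{-1}\sum_j\sum_{l\ge j+r}\rho^l|X_{j-l}|$. Here $\rho^r$ tends to zero faster than any power of $n$.

Put $\zeta_j(t)=e^{it\varepsilon_j}-\varphi(t)$ and $\chi_\tau(t)=Ee^{it\eta_1(\tau)}$. Our basic decomposition is
$$\varphi_\tau=\varphi\chi_\tau+\varphi R_\tau+M_\tau, \tag{2.6}$$
where
$$R_\tau(t)=\frac1n\sum_{j=1}^n\big(e^{it\eta_j(\tau)}-\chi_\tau(t)\big),\qquad M_\tau(t)=\frac1n\sum_{j=1}^ne^{it\eta_j(\tau)}\zeta_j(t).$$
Finally, let $u_k(\tau)=\min(1,2^k|\tau-\vartheta|)$.

The next lemma shows that a wrong parameter damps every frequency band. It does not require $|\varphi|$ to stay away from one at infinity.

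**LEMMA 2.** *For $\tau\in\Theta$ and $k\ge0$ we have $\|\varphi\chi_\tau\|_{(k)}^2\le d_k(1-cu_k^2(\tau))$. Moreover, $d_0\ge c$.*

PROOF. We have $|\varphi(t)|^2=E\cos t(\varepsilon_1-\varepsilon_2)\ge1-t^2\operatorname{Var}\varepsilon_1$. Hence $d_0\ge\int_0^1t^2|\varphi(t)|^2dt\ge c$. By (F), $|\varphi(t)|^2\le1/2$ for some $t\in[0,C]$, so that $\operatorname{Var}\varepsilon_1\ge c$. A fourth-order expansion of the cosine now gives a constant $t_0>0$ with
$$|\varphi(t)|^2\le1-ct^2,\qquad |t|\le t_0 .$$

Let $v_l=\max(|b_l(\tau)|,\dots,|b_{l+q-1}(\tau)|)$, and compare coefficients in $a_\tau(z)\sum_lb_lz^l=a_\vartheta(z)-a_\tau(z)$. The first $q$ of them give $v_1\ge c|\tau-\vartheta|$. The others give
$$b_{l+q}+\tau_1b_{l+q-1}+\dots+\tau_qb_l=0,\qquad l\ge1 .$$
Since $|\tau_q|\ge1/A$, it follows that $v_{l+1}\ge cv_l$. Also $v_l\to0$. For the first $l$ with $|t|v_l\le t_0$ we thus have $|t|v_l\ge c\min(1,|t||\tau-\vartheta|)$. Therefore
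$$|\chi_\tau(t)|^2=\prod_j|\varphi(b_jt)|^2\le|\varphi(v_lt)|^2\le1-c\min(1,t^2|\tau-\vartheta|^2).$$
Multiply by $|\varphi(t)|^2$ and average over $B_k$. For $k=0$ use $\int_0^1t^2|\varphi(t)|^2dt\ge c$. □

Set $\lambda=\frac18\min(\kappa,1/(q+1))$.

**LEMMA 3.** *Let $k\le K$ and $m\ge4$. Let $h_j$ be $\mathcal A_{j-1}$-measurable random functions with $[\|h_j\|_{(k)}]_m\le H$. Then*
$$\Big[\sum_{j=1}^n\langle\zeta_j,h_j\rangle_{(k)}\Big]_m\le CHn^{1/2}2^{-2\lambda k}.$$

PROOF. For non-random $h$, bounding the variance by the second moment gives
$$E|\langle\zeta_1,h\rangle_{(k)}|^2\le\frac1{|B_k|^2}\int_{B_k}\int_{B_k}|h(v)h(t)\varphi(v-t)|\,dv\,dt\le\frac{2\|h\|_{(k)}^2}{|B_k|}\int_0^{2^k}|\varphi(t)|\,dt .$$
The last integral is at most $\sum_{l\le k}2^ld_l^{1/2}\le C2^{k-\kappa k/2}$. Also $|\langle\zeta_j,h_j\rangle_{(k)}|\le2\|h_j\|_{(k)}$. The first inequality in (2.2) thus yields the bound $CH(n^{1/2}2^{-\kappa k/4}+n^{1/4})$. It remains to use $2^k\le2n^{q+1}$. □

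**LEMMA 4.** *For $k\le K$ and $\tau\in\Theta$ we can write*
$$\hat d_k(\tau)=\|\varphi\chi_\tau\|_{(k)}^2+\frac1n+\Lambda_k(\tau)+Q_k(\tau).$$
*There are random variables $Z_k=Z_{nk}$ with $[Z_k]_2\le C2^{-\lambda k}$ such that, for all $\tau\in\Theta$,*
$$|\Lambda_k(\tau)|\le Z_k\Big(\frac{d_k}n\Big)^{1/2},\qquad|\Lambda_k(\tau)-\Lambda_k(\vartheta)|\le Z_ku_k(\tau)\Big(\frac{d_k}n\Big)^{1/2},\qquad|Q_k(\tau)|\le\frac{Z_k}n .$$

PROOF. By (2.5), replacing $\hat\varphi_\tau$ by $\varphi_\tau$ changes $\hat d_k(\tau)$ by at most $2^{k+1}\Delta_n$. This can be absorbed in $Q_k$. In view of (2.6) we may then take
$$\Lambda_k(\tau)=2\operatorname{Re}\langle\varphi R_\tau+M_\tau,\varphi\chi_\tau\rangle_{(k)},\qquad Q_k(\tau)=\|\varphi R_\tau+M_\tau\|_{(k)}^2-\frac1n .$$

Let $\tau\in\Theta_2$ and $t\in B_k$. Let $\mathcal D$ stand for any product of at most two of the operators $2^{-k}\partial/\partial\tau_\nu$, the identity included. Put $\xi_j=\mathcal De^{it\eta_j(\tau)}$ and $S_{j,\tau}(t)=\sum_{l=1}^je^{it\eta_l(\tau)}\zeta_l(t)$. By (2.4), $|\xi_j|\le CW_j^2$, and hence $|\mathcal D\chi_\tau(t)|\le C$. We claim that, for every $m\ge2$ and $j\le n$,
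$$[\mathcal DS_{j,\tau}(t)]_m\le Cn^{1/2},\qquad[\mathcal DR_\tau(t)]_m\le C(k+1)n^{-1/2}. \tag{2.7}$$

The first bound follows from (2.2). For the second we use the coupling argument of Wu (2005). Replacing $\varepsilon_{j-l}$ by an independent copy changes $\xi_j$ by a variable with $m$-norm at most $C\min(1,2^k\rho^l)$. By Jensen's inequality, the same bound holds for $E(\xi_j\mid\mathcal A_{j-l})-E(\xi_j\mid\mathcal A_{j-l-1})$. For fixed $l$ these are martingale differences in $j$, and their sum over $l\ge1$ is $\xi_j-E\xi_j$. Now apply (2.2) and $\sum_l\min(1,2^k\rho^l)\le C(k+1)$.

Let $m\ge4$. Below we use the product rule and the inequalities of Hölder and Minkowski without comment. By (2.7),
$$[\mathcal D\langle\varphi R_\tau,\varphi\chi_\tau\rangle_{(k)}]_m\le C(k+1)d_kn^{-1/2}.$$
Lemma 3 with $h_j=\varphi\,\mathcal D(\chi_\tau e^{-it\eta_j(\tau)})$ and $H=Cd_k^{1/2}$ bounds the other part of $\mathcal D\Lambda_k$. Since $(k+1)^2d_k^{1/2}\le C2^{-2\lambda k}$, we obtain
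$$[\mathcal D\Lambda_k(\tau)]_m\le C2^{-2\lambda k}(d_k/n)^{1/2}. \tag{2.8}$$

Next, because $e^{it\eta_j}$ has modulus one,
$$\begin{aligned}Q_k(\tau)={}&\operatorname{Re}\langle\varphi R_\tau,\varphi R_\tau+2M_\tau\rangle_{(k)}+\frac1{n^2}\sum_j\big(\|\zeta_j\|_{(k)}^2-1\big)\\&+\frac2{n^2}\operatorname{Re}\sum_j\langle\zeta_j,e^{-it\eta_j(\tau)}S_{j-1,\tau}\rangle_{(k)} .\end{aligned}$$
After applying $\mathcal D$, the first term has $m$-norm at most $C(k+1)^2d_k^{1/2}/n$ by (2.7). The second does not depend on $\tau$ and is bounded by $3d_k^{1/2}/n$. To the third we apply Lemma 3 with $h_j=\mathcal D(e^{-it\eta_j(\tau)}S_{j-1,\tau})$ and $H=Cn^{1/2}$. Thus
$$[\mathcal DQ_k(\tau)]_m\le C2^{-2\lambda k}/n. \tag{2.9}$$

Cover $\Theta_1$ by $C2^{qk}$ balls of radius $\delta2^{-k}$ contained in $\Theta_2$, and take $m\ge q/\lambda$. Apply (2.3) on each ball and sum the $m$-th moments. By (2.8) and (2.9), the variable
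$$\sup_{\Theta_1}\Big((n/d_k)^{1/2}\big(|\Lambda_k|+2^{-k}|\nabla\Lambda_k|\big)+n|Q_k|\Big)$$
has $m$-norm at most $C2^{qk/m-2\lambda k}\le C2^{-\lambda k}$. (If $d_k=0$, then $\Lambda_k=0$, and we omit its terms.) This gives the bounds on $|\Lambda_k|$ and $|Q_k|$. For the increment of $\Lambda_k$, use the gradient if $|\tau-\vartheta|\le\delta2^{-k}$, and use $u_k(\tau)\ge\delta$ otherwise. □

For a $\Theta$-valued estimator $\hat\vartheta$ put
$$\Gamma_n=n\sum_{k=0}^K(k+1)d_ku_k^2(\hat\vartheta).$$
We call $\hat\vartheta$ *focused* if $\Gamma_n=O_p(1)$. We call $F$ *rough* if $\sum_k(k+1)4^kd_k=\infty$. By Plancherel's theorem, every law without a square-integrable density is rough. So are the uniform and exponential laws. If $F$ is not rough, then every $\Theta$-valued $n^{1/2}$-consistent estimator is focused.

**THEOREM 1.** *Suppose (F) holds and $\vartheta\in\Theta$. Then the estimator (1.2) satisfies $E\Gamma_n\le C$ and hence is focused. Every focused estimator is $n^{1/2}$-consistent, and satisfies $\hat\vartheta-\vartheta=o_p(n^{-1/2})$ if $F$ is rough.*

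PROOF. Since $\chi_\vartheta=1$, Lemmas 2 and 4 give, with $u_k=u_k(\hat\vartheta)$,
$$\hat d_k(\hat\vartheta)-\hat d_k(\vartheta)\le-cd_ku_k^2+Z_ku_k\Big(\frac{d_k}n\Big)^{1/2}+\frac{2Z_k}n\le-\frac c2d_ku_k^2+\frac Cn(Z_k+Z_k^2).$$
For the estimator (1.2), the left-hand sides weighted by $k+1$ have a non-negative sum. Hence $\Gamma_n\le C\sum_k(k+1)(Z_k+Z_k^2)$, which has bounded expectation.

The term $k=0$ of $\Gamma_n$ shows that a focused estimator is $n^{1/2}$-consistent. For fixed $l$ we then have, with probability tending to one,
$$n|\hat\vartheta-\vartheta|^2\sum_{k\le l}(k+1)4^kd_k\le\Gamma_n.$$
If $F$ is rough, the sum can be made arbitrarily large. □

**REMARK 1.** Let $F$ be $\alpha$-regular with $1/(q+1)<\alpha<1$. For $l=0$ and $T\ge1$, the right-hand side of (2.1) is at least a multiple of $T^{-\alpha}$. Since $d_k=O(2^{-\alpha k})$, half of it comes from blocks with $|k-\log_2T|$ bounded. One of these blocks has $d_k$ of order $T^{-\alpha}$. With $T=n^{1/\alpha}$, Theorem 1 therefore gives $\hat\vartheta-\vartheta=o_p(n^{-1/\alpha})$ for every $\vartheta\in\Theta$. □

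## 3. Convergence in $L_2$ and $C_0(\mathbb R)$ of the plug-in estimator

The stationary law is that of $Y=\sum_{\nu=0}^q\vartheta_\nu\varepsilon_\nu$. The characteristic functions of $Y$ and $Y-\vartheta_\nu\varepsilon_\nu$ are
$$\gamma(t)=\prod_{l=0}^q\varphi(\vartheta_lt),\qquad\pi_\nu(t)=\prod_{l\ne\nu}\varphi(\vartheta_lt).$$
Write $g$ and $p_\nu$ for their densities if these exist. As in Schick and Wefelmeyer (2004b), the leading term of the error will be
$$\mathbb H_n(x)=\frac1n\sum_{j=1}^n\sum_{\nu=0}^q\big(p_\nu(x-\vartheta_\nu\varepsilon_j)-g(x)\big).$$
Let $\dot\gamma$ be the vector with components
$$\dot\gamma_\nu(t)=t\varphi'(\vartheta_\nu t)\pi_\nu(t)-it\gamma(t)E\varepsilon_1,\qquad \nu=1,\dots,q,$$
and let $\dot g_*$ be its inverse Fourier transform. For a smooth innovation density, $\dot g_*$ is the function denoted by $\dot g-\mu g'$ in that paper.

We treat two spaces at once. Let $\mathbb B_2=L_2$, and let $\mathbb B_1=C_0(\mathbb R)$ with the sup-norm. For $s=1,2$, the inverse Fourier transform is bounded from $L_s$ to $\mathbb B_s$.

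**THEOREM 2.** *Let $s\in\{1,2\}$. Suppose $F$ has moments of all orders and*
$$\sum_k2^ke_k^{qs/2}<\infty. \tag{3.1}$$
*Then the following holds for all $\vartheta\in\Theta$ outside a Lebesgue null set that depends on $F$. The densities $g,p_0,\dots,p_q$ exist and belong to $\mathbb B_s$, and $n^{1/2}\mathbb H_n$ converges in distribution in $\mathbb B_s$ to a centered Gaussian element $\mathbb H$. Let $\hat g$ be given by (1.3) with a focused estimator $\hat\vartheta$, for example (1.2).*

*(a) If $F$ is rough, then $\|\hat g-g-\mathbb H_n\|_{\mathbb B_s}=o_p(n^{-1/2})$.*

*(b) Otherwise the components of $\dot g_*$ belong to $\mathbb B_s$, and*
$$\|\hat g-g-\mathbb H_n-(\hat\vartheta-\vartheta)^\top\dot g_*\|_{\mathbb B_s}=o_p(n^{-1/2}).$$

*In both cases $\|\hat g-g\|_{\mathbb B_s}=O_p(n^{-1/2})$.*

Lemma 1 gives simple sufficient conditions for (3.1).

**COROLLARY 1.** *Let $F$ have moments of all orders. Theorem 2 applies in $L_2$ if $\dim F>1/q$, and in $C_0(\mathbb R)$ if $\dim F>2/q$. If $F$ has a density with $\int(1+x^2)^2f^2(x)\,dx<\infty$, for example a bounded one, it applies in $L_2$ for $q\ge1$ and in $C_0(\mathbb R)$ for $q\ge2$.*

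We do not claim that the bound $2/q$ for the sup-norm is sharp.

The proof of Theorem 2 rests on three lemmas. In them we assume that $\hat\vartheta$ is focused and that (F) holds with $\kappa=1/(q+1)$. The latter is implied by the assumptions of Theorem 2. The first lemma describes the cut-off.

**LEMMA 5.** *There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which*

*(i) $2^{\hat k}|\hat\vartheta-\vartheta|\le\delta$;*

*(ii) $\hat k=k_n$ or $d_{\hat k}\ge1/n$;*

*(iii) $d_k\le C/n$ for all $k>\hat k$.*

PROOF. By (2.4) there is a constant $c_0\in(0,\delta]$ such that $|\chi_\tau(t)|^2\ge5/8$ whenever $|t||\tau-\vartheta|\le c_0$. Let
$$\mathcal E_n=\Big\{\max_{k_n<k\le K}Z_k\le\frac14,\ \ \Gamma_n\le c_0^2(k_n+1)\Big\}.$$
Then $P(\mathcal E_n)\to1$. We work on $\mathcal E_n$, with $n$ large. For $k_n<k\le K$, Lemma 4 gives
$$\Big|\hat d_k(\hat\vartheta)-\|\varphi\chi_{\hat\vartheta}\|_{(k)}^2-\frac1n\Big|\le\frac{d_k}8+\frac3{8n}. \tag{3.2}$$
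Thus $\hat d_k(\hat\vartheta)\ge3/n$ implies $d_k\ge1/n$. This proves (ii).

If $k_n<k\le K$ and $d_k\ge1/n$, the bound on $\Gamma_n$ gives $2^k|\hat\vartheta-\vartheta|\le c_0$. This proves (i) when $\hat k>k_n$. When $\hat k=k_n$, use $2^{k_n}\le n^{1/4}$ and $u_0^2(\hat\vartheta)\le C\Gamma_n/n$.

For the same $k$, (3.2) and the choice of $c_0$ give $\hat d_k(\hat\vartheta)\ge d_k/2$. Hence $d_k<6/n$ for $\hat k<k\le K$. For $k>K$, condition (F) gives $d_k\le L_0/n$. □

The second lemma is a form of Kaufman's averaging argument that is stable under small changes of $\vartheta$. Put
$$\Phi(t)=\sup_{|v|\le1}\big(|\varphi(t+v)|+|\varphi'(t+v)|\big),\qquad k_0=\lceil\log_2(4A)\rceil.$$
Let $(D_k)$ be any non-increasing sequence with $D_k\ge16^{-k}$ and $D_k\ge e_l$ for all $l\ge\max(0,k-k_0)$. We call such a sequence an *envelope*. With $0/0=0$, define
$$J_k(t)=\Big(1+\frac{|\varphi(t)|^2}{d_k}\Big)^{1/2}\prod_{\nu=1}^q\Big(1+\frac{\Phi^2(\vartheta_\nu t)}{D_k}\Big)^{1/2},\qquad G_k(\vartheta)=\|J_k\|_{(k)}^2\ge1 .$$
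For $t\in B_k$ write $\Phi_0=|\varphi(t)|$, and $\Phi_\nu=\Phi(\vartheta_\nu t)$ for $\nu\ge1$. Then, for every $I\subset\{0,\dots,q\}$,
$$\prod_{\nu\in I}\Phi_\nu\le J_k(t)D_k^{|I|/2},\qquad\prod_{\nu=0}^q\Phi_\nu\le J_k(t)\,d_k^{1/2}D_k^{q/2}. \tag{3.3}$$
In particular,
$$\|\pi_\nu\|_{(k)}^2\le G_kD_k^q,\qquad\|\gamma\|_{(k)}^2\le d_kG_kD_k^q,\qquad\|\dot\gamma_\nu\|_{(k)}^2\le C4^kd_kG_kD_k^q. \tag{3.4}$$

**LEMMA 6.** *We have $\int_{\Theta_1}G_k(\vartheta)\,d\vartheta\le C$ for all $k$.*

PROOF. The first factor of $J_k^2$ is free of $\vartheta$ and has average at most 2 over $B_k$. The function $\Phi$ is even. By Fubini's theorem it therefore suffices to show that $\int_{1/A}^A\Phi^2(vt)\,dv\le CD_k$ for $t\in B_k$.

If $t<2A$, then $k\le k_0$, and the claim follows from $\Phi\le C$ and $D_k\ge16^{-k_0}$. Let $t\ge2A$, and put $w=|\varphi|^2+|\varphi'|^2+|\varphi''|^2$. Sobolev's inequality gives $\Phi^2(x)\le C\int_{x-1}^{x+1}w$. Hence
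$$\int_{1/A}^A\Phi^2(vt)\,dv\le\frac Ct\int_{t/(2A)}^{2At}w(x)\,dx\le CD_k,$$
because the range of integration meets only blocks $B_l$ with $l\ge k-k_0$ and $2^l\le4At$. □

The third lemma bounds the error in every frequency band.

**LEMMA 7.** *There are non-negative random variables $V_n=O_p(1)$ and $Y_{nk}$, with $EY_{nk}\le C$, such that on $\mathcal E_n$, for all $k\ge0$,*
$$\|\hat\gamma-\gamma\|_{(k)}^2\le V_nY_{nk}\,G_k(\vartheta)D_k^q\min(D_k,1/n).$$

PROOF. For $k\le K$ and $t\in B_k$ set
$$N(t)=1+n^{1/2}A2^k\Delta_n+n^{1/2}\max_\nu\sup_{|\tau-\vartheta|\le\delta2^{-k}}|M_\tau(\tau_\nu t)| .$$
Both $M_\tau(\tau_\nu t)$ and $2^{-k}$ times its gradient in $\tau$ are averages of martingale differences bounded by $C(W_j+|\varepsilon_j|)$. By (2.2), (2.3) and (2.5), $[N(t)]_m\le C$ for every $m$. Put
$$Y_{nk}=\|J_kN^{q+1}\|_{(k)}^2/G_k\quad(k\le K),\qquad Y_{nk}=1\quad(k>K).$$
Then $Y_{nk}\ge1$ and $EY_{nk}\le C$. Put $\bar W=n^{-1}\sum_jW_j$ and $V_n=C(1+\bar W^2\Gamma_n)$.

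For $k>\hat k$ we have $\hat\gamma=0$ on $B_k$. The claim then follows from (3.4), Lemma 5(iii) and $d_k\le D_k$.

Now let $k\le\hat k$ and $t\in B_k$. By Lemma 5(ii) and the definition of an envelope, $D_k\ge1/n$. By (2.5), (2.6) and Lemma 5(i),
$$\hat\varphi_{\hat\vartheta}(\hat\vartheta_\nu t)=y_\nu+z_\nu,\qquad y_\nu=\varphi(\hat\vartheta_\nu t)\,\frac1n\sum_je^{i\hat\vartheta_\nu t\eta_j(\hat\vartheta)},\qquad|z_\nu|\le n^{-1/2}N(t).$$
Since $t|\hat\vartheta-\vartheta|\le u_k(\hat\vartheta)<1$ and $\hat\vartheta_0=\vartheta_0$, the definition of $\Phi_\nu$ and (2.4) give
$$|y_\nu|\le\Phi_\nu,\qquad|\varphi(\vartheta_\nu t)|\le\Phi_\nu,\qquad|y_\nu-\varphi(\vartheta_\nu t)|\le C\bar Wu_k(\hat\vartheta)\Phi_\nu .$$

Expand $\prod_\nu(y_\nu+z_\nu)$. By (3.3), a term with $l\ge1$ factors $z_\nu$ is bounded by
$$n^{-l/2}N^lJ_kD_k^{(q+1-l)/2}\le n^{-1/2}N^{q+1}J_kD_k^{q/2}.$$
For the remaining term, telescoping and (3.3) give
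$$\Big|\prod_\nu y_\nu-\gamma(t)\Big|\le C\bar Wu_k(\hat\vartheta)d_k^{1/2}J_kD_k^{q/2}\le C\bar W(\Gamma_n/n)^{1/2}J_kD_k^{q/2}.$$
Add these bounds, square, and average over $B_k$. □

PROOF OF THEOREM 2. For the smallest envelope, (3.1) gives
$$\sum_k2^kD_k^{qs/2}\le\sum_k2^k\Big(4^{-k}+\sum_{l\ge k-k_0}e_l^{qs/2}\Big)<\infty .$$
By Lemma 6 and $G_k^{s/2}\le G_k$, almost all $\vartheta\in\Theta$ satisfy
$$\sum_k2^k\big(G_k(\vartheta)D_k^q\big)^{s/2}<\infty. \tag{3.5}$$
We prove the assertions for every $\vartheta$ that satisfies (3.5) for some envelope. Write $\Sigma_l$ for the part of this series with $k>l$.

By (3.4) and Jensen's inequality, the $\pi_\nu$ belong to $L_s$, and hence so does $\gamma$. If $F$ is not rough, then $4^kd_k$ is bounded, and the $\dot\gamma_\nu$ belong to $L_s$ too. This proves the assertions on $g$, $p_\nu$ and $\dot g_*$.

The Fourier transform of $\mathbb H_n$ is $H_n(t)=\sum_\nu\pi_\nu(t)M_\vartheta(\vartheta_\nu t)$. It satisfies $nE\|H_n\|_{(k)}^2\le CG_kD_k^q$, so that
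$$E\int_{|t|>2^l}|n^{1/2}H_n(t)|^sdt\le C\Sigma_l. \tag{3.6}$$
On a bounded interval, $n^{1/2}H_n$ has a Gaussian limit in $L_2$, and hence in $L_s$, by the central limit theorem in Hilbert space. Together with (3.6), this gives convergence in $L_s(\mathbb R)$. Thus $n^{1/2}\mathbb H_n$ converges in $\mathbb B_s$.

By Lemma 7 we have on $\mathcal E_n$
$$\int_{|t|>2^l}|n^{1/2}(\hat\gamma-\gamma)(t)|^sdt\le2V_n^{s/2}\sum_{k>l}2^k(Y_{nk}G_kD_k^q)^{s/2}, \tag{3.7}$$
and the last sum has expectation at most $C\Sigma_l$.

It remains to treat a fixed interval $[-T,T]$. Put $\Psi_n(\tau,t)=\prod_\nu\varphi_\tau(\tau_\nu t)$. Since $\hat k\ge k_n\to\infty$, (2.5) allows us to replace $\hat\gamma$ by $\Psi_n(\hat\vartheta,\cdot)$. By (2.4), the second $\tau$-derivatives of $\Psi_n$ are $O_p(1)$ uniformly on $\Theta_1\times[-T,T]$. Each term of $\Psi_n(\vartheta,\cdot)-\gamma-H_n$ contains at least two factors $M_\vartheta$. Hence, in $L_2[-T,T]$,
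$$\hat\gamma=\gamma+H_n+(\hat\vartheta-\vartheta)^\top\nabla\Psi_n(\vartheta,\cdot)+O_p(n^{-1}).$$

The derivative of $\varphi_\tau(\tau_\nu t)$ with respect to $\tau_l$ at $\vartheta$ is
$$\frac{it}n\sum_j\big(\mathbf 1[l=\nu]\varepsilon_j+\vartheta_\nu\partial_l\eta_j(\vartheta)\big)e^{i\vartheta_\nu t\varepsilon_j}.$$
Here $\partial_l\eta_j(\vartheta)$ is independent of $\varepsilon_j$ and has mean $-E\varepsilon_1/a_\vartheta(1)$. By the mean ergodic theorem and dominated convergence, this derivative converges in probability in $L_2[-T,T]$ to
$$\mathbf 1[l=\nu]\,t\varphi'(\vartheta_\nu t)-it\vartheta_\nu\varphi(\vartheta_\nu t)E\varepsilon_1/a_\vartheta(1).$$
As $\sum_\nu\vartheta_\nu=a_\vartheta(1)$, the product rule shows that $\nabla\Psi_n(\vartheta,\cdot)$ converges to $\dot\gamma$. Consequently,
$$\hat\gamma-\gamma-H_n-(\hat\vartheta-\vartheta)^\top\dot\gamma=o_p(n^{-1/2})\quad\text{in }L_s[-T,T].$$
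If $F$ is rough, Theorem 1 allows us to drop the term with $\dot\gamma$. Otherwise $\dot\gamma$ has components in $L_s$. In either case, take $T=2^l$, use (3.6) and (3.7), and let $l\to\infty$. □

**REMARK 2.** For bounded innovations, the $L_2$ result implies one in $L_1$. Let $b$ be the essential supremum of $|X_1|$. Then $g$, $\mathbb H_n$ and $\dot g_*$ vanish outside $[-b,b]$. With probability tending to one, $\hat b=2\max_j|X_j|$ lies in $[b,2b]$. By the Cauchy–Schwarz inequality, the conclusions for $s=2$ hold in $L_1$ for $\hat g\mathbf 1_{[-\hat b,\hat b]}$. □

**REMARK 3.** The exceptional set can be dense, whatever the order $q$. Let $F$ be the Cantor law of $\sum_{l\ge1}\pm3^{-l}$, with independent fair signs. Then $\varphi(t)=\prod_l\cos(3^{-l}t)$, and $|\varphi(3^jm\pi)|=|\varphi(m\pi)|>0$ for all integers $m$ and $j\ge0$. If all $\vartheta_\nu$ are triadic rationals, then $|\gamma(3^j\pi)|$ is a positive constant for large $j$, so there is no stationary density. This is a classical phenomenon; for much more see Nazarov, Peres and Shmerkin (2012). □

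**REMARK 4.** If $\dim F>1/q$, the exceptional set for $s=2$ has Hausdorff dimension at most $q+1-q\dim F$, which is less than $q$. This parallels the estimates of Falconer (1982) for projections.

To see it, take $1/q<\beta<\dim F$ and $0<a<q\beta-1$. By Lemma 1, a multiple of $2^{-\beta k}$ is an envelope. Then (3.5) holds unless $G_k(\vartheta)>2^{ak}$ for infinitely many $k$. Define $G_k^*$ like $G_k$, but with $|v|\le2$ in the definition of $\Phi$. Lemma 6 holds for $G_k^*$ as well, after enlarging $k_0$, and $G_k^*(\tau)\ge G_k(\vartheta)$ if $|\tau-\vartheta|\le\delta2^{-k}$. By Markov's inequality and a comparison of volumes, the set $\{\vartheta\in\Theta:G_k(\vartheta)>2^{ak}\}$ is covered by $O(2^{(q-a)k})$ balls of radius $2^{1-k}$. The upper limit of these sets therefore has dimension at most $q-a$. □

## 4. Minimax rates below the threshold

Let $\mathcal F(\alpha,L)$ be the class of laws on $[-1,1]$ that satisfy (1.1). At a fixed $\vartheta$, some members of this class may produce no stationary density, by Remark 3. We therefore average error probabilities over the coefficients and set
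$$\bar P_F=\frac1{|\Theta|}\int_\Theta P_{\vartheta,F}\,d\vartheta .$$
Here $g$ is evaluated at $(\vartheta,F)$ inside the integral.

**THEOREM 3.** *Let $1/(q+1)<\alpha<1/q$ and $L\ge4$, and put $r_n=n^{-(q+1-1/\alpha)/2}$. For each $F\in\mathcal F(\alpha,L)$ we have $g\in L_2$ for almost all $\vartheta\in\Theta$. The estimator given by (1.2) and (1.3) satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F(\alpha,L)}\bar P_F(\|\hat g-g\|_2>Mr_n)=0 .$$
*Conversely, there is a $c>0$ such that, for all large $n$ and every estimator $\tilde g$,*
$$\sup_{F\in\mathcal F(\alpha,L)}\bar P_F(\|\tilde g-g\|_2>cr_n)\ge c .$$
*The lower bound holds even if $\tilde g$ may use $\vartheta$ and the innovations $\varepsilon_{-r-q+1},\dots,\varepsilon_n$.*

PROOF OF THE UPPER BOUND. By Lemma 1, $D_k=C2^{-\alpha k}$ is an envelope for the whole class, and (F) holds uniformly with $\kappa=1/(q+1)$. By (3.4) and Lemma 6,
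$$\int_\Theta\|\gamma\|_2^2\,d\vartheta\le C\sum_k2^kD_k^{q+1}<\infty.$$
This gives the first assertion.

Since $E\Gamma_n\le C$, the convergence $P(\mathcal E_n)\to1$ and the tightness of $V_n$ are uniform in $(\vartheta,F)$. By Lemma 7 and Plancherel's theorem, $\|\hat g-g\|_2^2$ is bounded on $\mathcal E_n$ by $V_n$ times
$$\sum_k2^kY_{nk}G_k(\vartheta)D_k^q\min(D_k,1/n).$$
By Lemma 6, the $\bar P_F$-expectation of this sum is at most
$$C\sum_k2^{k(1-q\alpha)}\min(2^{-\alpha k},1/n)\le Cn^{1/\alpha-q-1}=Cr_n^2,$$
as one sees by splitting at $2^k=n^{1/\alpha}$. Now apply Markov's inequality. □

PROOF OF THE LOWER BOUND. Let $m=2(n+r+q)$, $b=m^{-1/\alpha}$ and $x_l=(l-1)/m$. Put $v=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. For $\sigma\in\{-1,1\}^m$, let $F_\sigma$ have the density
$$f_\sigma(x)=\frac1{mb}\sum_{l=1}^m(\mathbf 1_{[0,1)}+\sigma_lv)\Big(\frac{x-x_l}b\Big).$$
Each cell $[x_l,x_l+b)$ has mass $1/m$, spread over its left or right half according to $\sigma_l$. An interval of length $2u$ has mass at most $4u/(mb)\le4u^\alpha$ if $u\le b$, and at most $2u+2/m\le4u^\alpha$ if $b<u\le1$. Hence $F_\sigma\in\mathcal F(\alpha,4)$.

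Fix $\vartheta$ and let $\sigma$ be uniformly distributed. The innovations available to $\tilde g$ leave at least $m/2$ cells empty. Let $S$ index the first $m/2$ of these. Condition on the innovations and on $(\sigma_l)_{l\notin S}$. Then $\tilde g$ is fixed, and we may assume that it lies in $L_2$. The $\sigma_l$, $l\in S$, are still independent fair signs. The stationary density $g_\sigma$ is a polynomial of degree at most $q+1$ in these signs, so
$$g_\sigma-\tilde g=\sum_{I\subset S,\ |I|\le q+1}c_I\prod_{l\in I}\sigma_l,\qquad c_I\in L_2 .$$
Let $\hat v$ be the Fourier transform of $v$. For $|I|=q+1$, the Fourier transform of $c_I$ is
$$m^{-q-1}\,T_I(t)\prod_{\nu=0}^q\hat v(b\vartheta_\nu t),\qquad T_I(t)=\sum\exp\Big(it\sum_\nu\vartheta_\nu x_{l_\nu}\Big),$$
where the outer sum runs over the $\ell=(q+1)!$ orderings $(l_0,\dots,l_q)$ of $I$.

Let $Z$ be standard normal. Its characteristic function is positive, so $E|T_I(Z/b)|^2\ge\ell\ge2$. As $|T_I|\le\ell$, it follows that $P(|T_I(Z/b)|\ge1)\ge\ell^{-2}$. The zeros of $\hat v$ are isolated, and $1/A\le|\vartheta_\nu|\le A$. Hence there is a $c>0$, independent of $\vartheta$, with $P(\prod_\nu|\hat v(\vartheta_\nu Z)|<c)\le\ell^{-2}/2$. Plancherel's theorem now gives
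$$\|c_I\|_2^2\ge c\,m^{-2q-2}b^{-1}.$$
By orthogonality of the products of signs, the conditional expectation of $\|g_\sigma-\tilde g\|_2^2$ is at least
$$c\binom{m/2}{q+1}m^{-2q-2+1/\alpha}\ge cr_n^2 .$$

By the inequality of Bonami (1970), a real polynomial $\xi$ of degree at most $q+1$ in independent fair signs satisfies $E\xi^4\le9^{q+1}(E\xi^2)^2$. Apply it at each point $x$ and use the Cauchy–Schwarz inequality. This gives, conditionally,
$$E\|g_\sigma-\tilde g\|_2^4\le9^{q+1}\big(E\|g_\sigma-\tilde g\|_2^2\big)^2.$$
By the Paley–Zygmund inequality, $\|g_\sigma-\tilde g\|_2^2$ exceeds half its conditional mean with conditional probability at least $9^{-q-1}/4$. Remove the conditioning, average over $\vartheta$, and bound the average over $\sigma$ by the maximum. □

## 5. Efficiency and sharpness of the threshold

Fix $\vartheta\in\Theta$ and any law $F$ for which $g$ exists and lies in $L_2$. For bounded measurable $h$ with $\int h\,dF=0$, let $dF_{nh}=(1+n^{-1/2}h)\,dF$. Write $P_{nh}$ and $g_{nh}$ for the corresponding law of the process and stationary density. For large $n$ we have $g_{nh}\le2g$, so $g_{nh}\in L_2$.

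For a sequence of estimators $\tilde g$ put
$$\mathcal R(M)=\sup_I\liminf_{n\to\infty}\max_{h\in I}P_{nh}\big(n^{1/2}\|\tilde g-g_{nh}\|_2>M\big),$$
where $I$ runs over the finite sets of such $h$. We call $\tilde g$ *locally uniformly $n^{1/2}$-consistent* if $\mathcal R(M)\to0$ as $M\to\infty$. This is implied by uniform $n^{1/2}$-consistency over any fixed neighborhood $\{F':|dF'/dF-1|\le a\}$ with $a>0$. We perturb only $F$, because by Remark 3 a density need not exist at neighboring values of $\vartheta$.

If all $p_\nu$ are in $L_2$, then $\mathbb H_n$ is an average of bounded i.i.d. elements of $L_2$. We again write $\mathbb H$ for the Gaussian limit of $n^{1/2}\mathbb H_n$.

**THEOREM 4.** *Suppose $g\in L_2$. Let $\tilde g$ be any sequence of estimators, possibly using $\vartheta$ and the innovations $\varepsilon_{-r-q+1},\dots,\varepsilon_n$.*

*(a) If all $p_\nu$ exist and are in $L_2$, then $\mathcal R(M)\ge P(\|\mathbb H\|_2>M)$ for all $M>0$.*

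*(b) Otherwise $\mathcal R(M)=1$ for all $M>0$.*

*(c) In the situation of Theorem 2(a) with $s=2$, the process $n^{1/2}(\hat g-g_{nh})$ converges in distribution to $\mathbb H$ under $P_{nh}$, for every $h$. Thus $\hat g$ attains the bound in (a), and is efficient even for the model in which $\vartheta$ is known and the innovations are observed.*

PROOF. The experiment of observing the $n+r+q\sim n$ innovations is locally asymptotically normal. Its log-likelihood ratio is
$$n^{-1/2}\sum_{j=1}^nh(\varepsilon_j)-\frac12\int h^2dF+o_p(1).$$
Let $v_1,v_2,\dots$ be the Hermite functions. They are bounded and form an orthonormal basis of $L_2$. Expanding $\prod_\nu(1+n^{-1/2}h(y_\nu))$ gives
$$n^{1/2}\int v_l(g_{nh}-g)\,dx\to\int\psi_lh\,dF,\qquad\psi_l(y)=\sum_{\nu=0}^q\big(E(v_l(Y)\mid\varepsilon_\nu=y)-Ev_l(Y)\big).$$
Let $N_m$ be centered normal with covariance matrix $(\int\psi_l\psi_{l'}\,dF)_{l,l'\le m}$. Apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) to the first $m$ coefficients of $g$ and the subconvex loss $\mathbf 1[|x|>M]$. With Bessel's inequality it yields
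$$\mathcal R(M)\ge P(|N_m|>M). \tag{5.1}$$
In case (a), $N_m$ is distributed as the first $m$ coefficients of $\mathbb H$, and we let $m\to\infty$.

For (b) we first show that $\sum_l\int\psi_l^2dF=\infty$. If not, there is a $y$ with $\sum_l\psi_l^2(y)<\infty$. Let $\mu$ be the sum over $\nu$ of the laws of $Y-\vartheta_\nu\varepsilon_\nu+\vartheta_\nu y$. Its Hermite coefficients are $\psi_l(y)+(q+1)\int v_lg\,dx$, and they are square-summable. A finite measure is a tempered distribution and so is determined by these coefficients. Hence $\mu$ has a density in $L_2$. Its summands are non-negative measures, so each of them has a density in $L_2$ as well. This contradicts the assumption in (b).

Diagonalizing the covariance matrix of $N_m$ now gives
$$P(|N_m|\le M)\le e^{M^2/2}Ee^{-|N_m|^2/2}\le e^{M^2/2}\Big(1+\sum_{l\le m}\int\psi_l^2dF\Big)^{-1/2}\to0 .$$
Thus (b) follows from (5.1).

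For (c), the same expansion of the product shows that $n^{1/2}(g_{nh}-g)$ differs from
$$\sum_\nu\int p_\nu(\cdot-\vartheta_\nu y)h(y)\,dF(y)$$
by at most a multiple of $n^{-1/2}g$. The displayed function is the covariance of $n^{1/2}\mathbb H_n$ with $n^{-1/2}\sum_{j=1}^nh(\varepsilon_j)$. The claim follows from Theorem 2(a), contiguity and Le Cam's third lemma. □

For $q=1$, the law of $Y-\vartheta_1\varepsilon_1$ is $F$ itself. A square-integrable innovation density is then necessary for locally uniform $n^{1/2}$-consistency. For general $q$ we obtain the three cases announced in the Introduction.

**COROLLARY 2.** *Let $F$ be $\alpha$-regular with $0<\alpha<1$. For almost all $\vartheta\in\Theta$ the following holds.*

*(a) If $\alpha\le1/(q+1)$, the stationary law is singular.*

*(b) If $1/(q+1)<\alpha\le1/q$, then $g\in L_2$, and no estimator is locally uniformly $n^{1/2}$-consistent.*

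*(c) If $\alpha>1/q$, the estimator given by (1.2) and (1.3) is locally uniformly $n^{1/2}$-consistent, asymptotically Gaussian in $L_2$, and efficient in the sense of Theorem 4.*

PROOF. The law $F$ is singular, hence rough, and it satisfies (1.1). So (c) follows from Corollary 1 and Theorem 4(c). For $\alpha>1/(q+1)$, Lemma 1, (3.4) and Lemma 6 give $g\in L_2$ for almost all $\vartheta$.

Let $S$ be the support of $F$. By regularity, $S^m$ is covered by $O(u^{-m\alpha})$ cubes of side $u$. If $m\alpha<1$, every linear image of $S^m$ in $\mathbb R$ is therefore a null set.

If $m\alpha=1$, then $m\ge2$, and $S^m$ has finite one-dimensional Hausdorff measure. It is purely unrectifiable. Indeed, since $S$ is a null set, each coordinate of a Lipschitz curve has derivative zero at almost all times at which the curve is in $S^m$. By the Besicovitch–Federer theorem (Mattila, 1995, Theorem 18.1), a purely unrectifiable set of finite length projects onto a null set in almost every direction.

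With $m=q+1$ this gives (a). With $m=q$ it shows that $Y-\varepsilon_0$ has a singular law for almost all $\vartheta$ if $\alpha\le1/q$. Now (b) follows from Theorem 4(b). □
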